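# A Cube-Root Limit on Bidding for Representative Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher that fills a guaranteed contract by bidding in a spot market wants to win a prescribed share of the impressions at every price. Ghosh, McAfee, Papineni and Vassilvitskii showed that randomized bidding implements any non-increasing share in expectation. Over $s$ auctions with i.i.d. prices, their strategy misses its target on some price interval by order $\sqrt s$ impressions. We determine how far this error can be reduced when each price is revealed after its auction.

For regular allocations, roughly those whose slope is bounded away from zero, the least possible error is $(C+o(1))\,s^{1/3}(\ln s)^{2/3}$ with an explicit constant $C$. The strategy attaining $C$ uses the price distribution. If the share is constant and strictly between 0 and 1 on a range of prices, no strategy beats $\sqrt s$. We also separate centralized from decentralized bidding. There are optimal allocations that both implement in expectation, but whose least errors have order $s^{1/3}(\ln s)^{2/3}$ and $\sqrt s$ respectively.

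## 1 Introduction

An advertiser who signs a guaranteed contract for display advertising cares about which impressions it gets, as well as how many. The same inventory is traded on an exchange, where better informed buyers bid up the valuable impressions. A contract filled with the cheapest impressions is therefore likely to be filled with the worst ones.

Ghosh, McAfee, Papineni and Vassilvitskii [9] proposed that the publisher fix a *representative allocation*, which specifies the share of impressions the contract should receive at each price, and acquire it by bidding. They proved that a share can be implemented exactly when it is non-increasing in price. For several contracts with such shares, they showed that nothing is lost by submitting a separate bid for each one.

These are statements about expectations. The advertiser, however, runs its campaign once and receives one set of impressions. The simulations in [9] check that total delivery and spend are close to their targets, but representativeness concerns every range of prices at once. How representative can the *delivered* impressions be?

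**Correcting errors with bids.** Independent bids leave an error of order $\sqrt s$ after $s$ auctions. The publisher can watch this error develop and try to repair it, but its means are limited. To make up a shortage at one price it must bid above that price, and the same bid also wins everything cheaper. It can compensate only by cancelling lower bids that it had been planning to place. Local corrections are thus limited by the number of bids planned near each price, which is proportional to the *slope* of the allocation.

### 1.1 Our Contributions

We keep the i.i.d. price model of [9] and allow arbitrary adaptive, randomized strategies. A strategy is judged by its *discrepancy*, the largest error in the number of impressions delivered on any price interval. The target may refer to the impressions that actually arrived (*share* discrepancy) or to their expected number (*count* discrepancy).

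Let $\alpha(q)$ be the target share at price quantile $q$. For regular allocations, defined in Section 2, we prove that the optimal discrepancy with a known price distribution is

$$
(1+o(1))\left(\frac{3}{128}\,\sup_q\frac{v(q)^2}{|\alpha'(q)|}\right)^{1/3}s^{1/3}(\ln s)^{2/3}.
$$

Here $v=\alpha(1-\alpha)$ for shares and $v=\alpha$ for counts. For shares, the same order is attainable without knowing the distribution. In contrast, the perfectly representative allocation, a constant share in $(0,1)$, has optimal discrepancy of order $\sqrt s$. For that allocation the strategy of [9] already has the best possible order.

We then consider $m$ identical contracts whose total allocation is regular. Choosing the contract before seeing the price multiplies the optimal discrepancy asymptotically by at least $m^{2/3}$. If the contracts together take all of the cheapest inventory, it raises the share discrepancy to order $\sqrt s$.

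**Organization.** Section 2 treats one contract, first the lower bounds and then the bidding strategies. Section 3 treats several contracts, and Section 4 works through an example. The estimates behind the strategies are in the appendices.

#### 1.1.1 Related Work

The closest work is [9]. A later paper [12] studies the pricing of representative allocations. Ghosh, Rubinstein, Vassilvitskii and Zinkevich [10] adapt bids to meet a quantity and a spend target. Balseiro, Lu and Mirrokni [1] obtain $O(\sqrt s)$ regret for fairness objectives on finitely many resources. We know of no earlier bound for bidding that improves on $\sqrt s$ over all price intervals, and of no earlier lower bound for this problem.

In *online thinning*, a sample may be rejected after it is seen. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [6] achieve discrepancy $O(\log^3 s)$ on the line for a uniform target; see also [2, 13]. A bidder must instead commit to a threshold in advance, and our lower bounds show that this forces a polynomial error.

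The order $s^{1/3}(\ln s)^{2/3}$ is familiar in statistics. Kiefer and Wolfowitz [11] bounded the distance between an empirical distribution function and its least concave majorant. Durot and Tocquet [5] showed, for monotone regression, that the corresponding distance has exact order $(\ln s/s)^{2/3}$; see also [4]. Our use of concave majorants, and the balance between curvature and noise, come from that literature. There the data are independent and are fitted afterwards. Here the noise depends on the strategy, and corrections must be made while the auctions are running. Re-solving a plan during a campaign is also an established idea in revenue management [3].

## 2 Single contract

There are $s$ auctions. Their prices are i.i.d. with a distribution function $F$ that is continuous and strictly increasing on a known price range starting at $0$. We measure prices and bids by their quantiles, so the prices $U_1,\dots,U_s$ are uniform on $[0,1]$.

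A strategy chooses the bid $b_i$ using the past and its own randomness. Let $W_i=\mathbf 1\{U_i\le b_i\}$ indicate a win. The publisher sees $U_i$ after the auction, whether or not it wins.

The target is a non-increasing function $\alpha:[0,1]\to[0,1]$. In the notation of [9], $\alpha(F(p))=a(p)/s$. Let $A(q)=\int_0^q\alpha$. Take $\theta=1$ for share discrepancy and $\theta=0$ for count discrepancy, and define

$$
E(q)=\sum_{i=1}^s\bigl(W_i-\theta\alpha(U_i)\bigr)\mathbf 1\{U_i\le q\}-(1-\theta)sA(q),
\qquad D=\operatorname{osc}E .
$$

Here $\operatorname{osc}Y=\sup Y-\inf Y$. We write $Y(I)$ for the increment of a function $Y$ over an interval $I$, so $D=\sup_I|E(I)|$.

If the value of an impression is any monotone function of price with range in $[0,1]$, the delivered value is within $D$ of its target. Count discrepancy also bounds the error in meeting the contract's demand. With the independent bids of [9], $E$ is an ordinary empirical process, and Donsker's theorem shows that $D$ has order $\sqrt s$ for the allocations considered below.

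Call $\alpha$ **regular** if it is continuous and there is an interval $J=[q_-,q_+]$ of positive length such that:

1. $\alpha=1$ on $[0,q_-)$ and $\alpha=0$ on $(q_+,1]$;
2. inside $J$, except at finitely many points, $\kappa=-\alpha'$ exists, is continuous, and is at least some $\kappa_0>0$;
3. if $\theta=0$, then $q_-=0$.

For target spends strictly between the two extremes, the $L_2$-optimal share of [9] is $\min\{1,z(p_{\max}-p)^+\}$ with $0<z<\infty$. If $F$ has a bounded density $f$ that is continuous and positive inside the price range, then $\kappa=z/f$ and conditions 1 and 2 hold. This includes the log-normal landscapes used in [9].

Throughout, put

$$
L=\ln s,\qquad \Delta=s^{1/3}L^{2/3},\qquad v=\alpha(1-\theta\alpha),\qquad
\Gamma=\sup_J\frac{v^2}{\kappa},\qquad C_\alpha=\Bigl(\frac{3\Gamma}{128}\Bigr)^{1/3}.
$$

Extrema involving $\kappa$ ignore the exceptional points. Note that $0<\Gamma\le1/\kappa_0$. We fix $\alpha$ and let $s\to\infty$, and "w.h.p." means with probability tending to one. All lower bounds are uniform over strategies.

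**Theorem 1.** *Let $\alpha$ be regular. Every strategy has $D\ge(C_\alpha-o(1))\Delta$ w.h.p. There is a strategy, using knowledge of $F$, with $D\le(C_\alpha+o(1))\Delta$ w.h.p.*

A flat piece changes the answer.

**Proposition 1.** *Suppose $\alpha$ equals a constant $\bar\alpha$ on an interval of positive length, and $\bar\alpha(1-\theta\bar\alpha)>0$. For every $\delta>0$ there is $c>0$ such that, for large $s$, every strategy has $D\ge c\sqrt s$ with probability at least $1-\delta$.*

Taking $\theta=0$ and $\bar\alpha=1$ shows that condition 3 is necessary in Theorem 1.

### 2.1 Lower bounds

Split a price interval into two equal halves. No bid is more likely to win in the upper half than in the lower half. If chance produces too large a surplus in the lower half, the bidder has no way to steer it back. The next lemma shows that adaptivity does not prevent such surpluses, and that disjoint intervals give independent chances of one.

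**Lemma 1.** *Fix $\bar\alpha\in(0,1]$ with $\bar v=\bar\alpha(1-\theta\bar\alpha)>0$. Let $B_k=(y_k-h,y_k+h]$, $1\le k\le K$, be disjoint subintervals of $[0,1]$, which may depend on $s$. Assume that $h\ge s^{-1/3}$ and that $\sup_{\bigcup B_k}|\alpha-\bar\alpha|\to0$. Put*

$$
\beta_k=\int_{B_k}|\alpha-\alpha(y_k)|,\qquad \omega=\sqrt{sh\ln(2K)}.
$$

*Any strategy can be coupled with independent simple random walks $S_k^0,S_k^1$ so that, w.h.p., either $D>\sqrt s$ or*

$$
2D\ge\max_k\,(X_k-s\beta_k)-o(\omega),
$$

*where $X_k=(1-\theta\bar\alpha)S_k^1(\lfloor2sh\bar\alpha\rfloor)-\theta\bar\alpha\,S_k^0(\lfloor2sh(1-\bar\alpha)\rfloor)$. The $X_k$ are i.i.d. with variance $(2+o(1))sh\bar v$.*

*Proof.* Suppose $U_i\in B_k$. If it lies in the lower half, set $r_i=1$ and $\tilde U_i=U_i$. Otherwise set $r_i=-1$ and $\tilde U_i=U_i-h$. Let $\tilde W_i=\mathbf 1\{\tilde U_i\le b_i\}$. A bid that wins at $U_i$ also wins at $\tilde U_i$, so

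$$
r_iW_i\ge r_i\tilde W_i .
$$

Given the past, $b_i$ and $\tilde U_i$, the sign $r_i$ is a fair coin. We may therefore generate it as the next unused step of the walk $S_k^{\tilde W_i}$. Let $N_k^0,N_k^1$ be the numbers of steps eventually used.

Monotonicity gives $r_i\alpha(U_i)=r_i\alpha(y_k)+|\alpha(U_i)-\alpha(y_k)|$. Subtracting the increment of $E$ on the upper half from its increment on the lower half, we obtain

$$
\begin{aligned}
2D\ge{}&(1-\theta\alpha(y_k))\,S_k^1(N_k^1)-\theta\alpha(y_k)\,S_k^0(N_k^0)\\
&-\theta\sum_{i:\,U_i\in B_k}|\alpha(U_i)-\alpha(y_k)|-(1-\theta)s\beta_k .
\end{aligned}\tag{1}
$$

Each of the following estimates holds simultaneously for all $k$, by a union bound. Bernstein's inequality shows that each half contains $(1+o(1))sh$ prices w.h.p. It also shows that the sum in (1), whose terms are $o(1)$, equals $s\beta_k+o_P(\omega)$. By Hoeffding's maximal inequality, the walks are $O_P(\omega)$ during their first $3sh$ steps. Both $\omega$ and $\sqrt s$ are $o(sh)$.

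The number of wins in the lower half is $(N_k^1+S_k^1(N_k^1))/2$. If $D\le\sqrt s$, this number is also $(\bar\alpha+o(1))sh$. Hence

$$
N_k^1=2sh\bar\alpha+o(sh),\qquad N_k^0=2sh(1-\bar\alpha)+o(sh),
$$

where the error bounds are deterministic and do not depend on the strategy. Over prescribed windows of $o(sh)$ steps the walks move by $o_P(\omega)$, again by the maximal inequality. Replacing $\alpha(y_k)$ by $\bar\alpha$ in the first line of (1) costs another $o_P(\omega)$. ∎

*Proof of Proposition 1.* Choose $K$ with $(2/3)^K<\delta$, and place $K$ fixed intervals $B_k$ inside the flat piece. Then $\beta_k=0$. By Lemma 1 and the central limit theorem, for $c\le1$,

$$
\limsup_{s\to\infty}\ \Pr(D\le c\sqrt s)\le\Pr\bigl(Z\le 2c/\sqrt{2h\bar v}\bigr)^K,
$$

where $Z$ is standard normal. For small $c$ the right side is at most $(2/3)^K$. ∎

*Proof of the lower bound in Theorem 1.* Fix a non-exceptional point $q_0$ inside $J$. Let $\bar\alpha,\bar v,\bar\kappa$ be the values of $\alpha,v,\kappa$ there. Starting at $q_0$, take $K$ adjacent intervals with

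$$
K=\lfloor s^{1/3}/L\rfloor,\qquad h=\Bigl(\frac{\bar vL}{12\,s\bar\kappa^2}\Bigr)^{1/3}.
$$

Their total length tends to zero, so $\beta_k=(1+o(1))\bar\kappa h^2$ uniformly in $k$.

We use Kolmogorov's lower exponential bound [14, §5.2]. If $X$ is a sum of independent centered variables bounded by 1, with variance $V$, then $\Pr(X>x\sqrt V)\ge e^{-(1+o(1))x^2/2}$ as $x\to\infty$ with $x=o(\sqrt V)$. Since the $X_k$ are independent and $\ln K\sim L/3$, it follows that w.h.p.

$$
\max_kX_k\ge(1-o(1))\sqrt{4sh\bar vL/3}=(4-o(1))\,s\bar\kappa h^2 .
$$

Lemma 1 now gives, w.h.p.,

$$
D\ge\Bigl(\frac32-o(1)\Bigr)s\bar\kappa h^2=(1-o(1))\Bigl(\frac{3\bar v^2}{128\,\bar\kappa}\Bigr)^{1/3}\Delta .
$$

Finally, choose $q_0$ with $\bar v^2/\bar\kappa$ arbitrarily close to $\Gamma$. ∎

### 2.2 Adaptive bidding strategies

A **plan** is a non-increasing function $g:[0,1]\to[0,\alpha(0)]$ that agrees with $\alpha$ outside $J$. As in [9, Proposition 1], there is a random bid that wins at almost every price $q$ with probability $g(q)$. Write $G(q)=\int_0^qg$, and let $g_i$ be the plan used in auction $i$.

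Fix $0<\varepsilon\le1/5$ and divide the auctions into phases. Phase 0 has length $n_0=s-2\lceil\varepsilon s\rceil$. Each later phase takes half of the remaining auctions, rounded up. There are $O(L)$ phases, and the last has length one. Their lengths satisfy

$$
n_1=\lceil\varepsilon s\rceil,\qquad n_{k-1}/3\le n_k\le2^{2-k}n_1\quad(k\ge2).
$$

Put $\Delta_k=n_k^{1/3}L^{2/3}$. Let $E_k$ be the error function of the auctions up to the end of phase $k$, with $E_{-1}=0$. Then

$$
E_k-E_{k-1}=\sum_{i\in\text{phase }k}(G_i-A)+M_k,
$$

where the **noise** $M_k$ is the following sum of martingale differences:

$$
M_k(q)=\sum_{i\in\text{phase }k}\Bigl[\bigl(W_i-\theta\alpha(U_i)\bigr)\mathbf 1\{U_i\le q\}-\int_0^q(g_i-\theta\alpha)\Bigr].
$$

Almost surely, $E_k$, $M_k$ and $G_i-A$ are constant on each side of $J$. Their oscillations may therefore be computed on $J$.

**Re-solving.** Throughout each phase $k\ge1$, use a single plan that minimizes

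$$
\Phi_k(g)=\operatorname{osc}\bigl(E_{k-1}+n_k(G-A)\bigr)
$$

to within 1. The value obtained is $e_k=\operatorname{osc}(E_k-M_k)$. Each phase can cancel most of the noise of the preceding one; the proof is in Appendix A.

**Lemma 2.** *Whatever plans are used, w.h.p. for every $k\ge1$ there is a plan $g$ with*

$$
\operatorname{osc}\bigl(M_{k-1}+n_k(G-A)\bigr)\le C(\Delta_k+L).
$$

*For $k\ge2$ the constant depends only on $\kappa_0$. For $k=1$ it also depends on $\varepsilon$.*

Thus $e_k\le e_{k-1}+C(\Delta_k+L)+1$ for $k\ge2$. The noise of the last auction has oscillation at most 2. Summing over phases gives, w.h.p.,

$$
D\le e_1+C'\varepsilon^{1/3}\Delta+O(L^2),\tag{2}
$$

with $C'$ independent of $\varepsilon$.

Using the plan $\alpha$ throughout phase 0 already gives $D=O(\Delta)$. The sharp constant takes more work. We need $\varepsilon$ small in (2), but this leaves few bids with which to correct phase 0. The remedy is that large errors develop at very few prices, so we can save the bids near those prices as soon as an error starts to appear.

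**Freezing.** Let $\mu$ be the bid measure that implements $\alpha$. It has density $\kappa$ inside $J$, an atom $\alpha(q_+)$ at $q_+$, and total mass $\alpha(0)$. With the remaining probability the publisher abstains. Divide $J$ into equal cells of length $\eta\in[\frac12s^{-1/3},s^{-1/3}]$, and run phase 0 as follows.

1. A cell raises an *alarm* when the noise accumulated on it first exceeds $2s^{1/3}L^{1/12}$ in absolute value.
2. An alarm *freezes* the interior of that cell, and of every cell at most $\sqrt L$ places away, for the rest of the phase.
3. Bid from $\mu$ restricted to the unfrozen set and rescaled to mass $\alpha(0)$. If the frozen set ever has mass greater than $\alpha(0)/L$, abandon freezing and bid from $\mu$ for the rest of the phase.

An early alarm saves many bids for the correction. A late alarm saves few, but it also leaves little time for further noise. Appendix B shows that no alarm time costs more than the constant in the lower bound.

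**Lemma 3.** *For each fixed $\varepsilon$, freezing gives $e_1\le(C_\alpha+o(1))\Delta$ w.h.p.*

Insert this in (2) and let $\varepsilon\to0$ sufficiently slowly. This completes the proof of Theorem 1. ∎

### 2.3 Unknown bid landscapes

Given the share as a function of price, the strategy of [9] makes no use of $F$. For share discrepancy we can keep this property and still obtain the optimal order.

Use the plan $\alpha$ throughout phase 0, and let $\hat F$ be the empirical distribution of the prices in that phase. In phase $k\ge1$, minimize

$$
\hat\Phi_k(g)=\operatorname{osc}_q\Bigl(E_{k-1}(q)+n_k\int_{[0,q]}(g-\alpha)\,d\hat F\Bigr)
$$

over plans. When $\theta=1$, both this objective and the set of plans can be written in actual prices without reference to $F$. The minimization is a linear program in the values of $g$ at the sampled prices. Appendix C proves the following.

**Theorem 2.** *Let $\theta=1$, and let $\varepsilon$ be a sufficiently small absolute constant. For every $F$ under which $\alpha$ is regular, this strategy has $D=O(\Delta)$ w.h.p. The implied constant depends only on $\kappa_0$.*

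## 3 Multiple contracts

Now fix $m\ge2$ contracts, with allocations satisfying $\sum_j\alpha_j\le1$, and suppose $F$ is known. Let $D_j$ be the discrepancy of contract $j$.

We use the two kinds of strategies from [9]. A **decentralized** strategy submits one bid per contract, so the potential recipient is determined before the price is seen. A **centralized** strategy submits one bid, and assigns each impression it wins after seeing the price. We allow decentralized bids to share randomness.

### 3.1 Decentralization

Fix a decentralized strategy. Define the effective bid of contract $j$ to be its bid when it is the potential recipient, and zero otherwise. The effective bids form a single-contract strategy, so the lower bounds of Section 2 apply to each $D_j$.

For the upper bound, draw a schedule in advance. Independently for each auction, select contract $j$ with probability $\alpha_j(0)$; these probabilities sum to at most one. Every contract maintains its own plan $g$ as in Section 2.2, without looking ahead in the schedule. When selected, contract $j$ bids so as to win at price $q$ with probability $g(q)/\alpha_j(0)$. Otherwise it abstains.

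The prices and the wins of contract $j$ then have exactly their single-contract law. A union bound over contracts gives the following theorem.

**Theorem 3.** *Suppose every $\alpha_j$ is regular and $\sum_j\alpha_j\le1$. Every decentralized strategy has $D_j\ge(C_{\alpha_j}-o(1))\Delta$ for all $j$ w.h.p. One decentralized strategy, using a shared random schedule, has $D_j\le(C_{\alpha_j}+o(1))\Delta$ for all $j$ w.h.p.*

### 3.2 The cost of decentralization

Suppose the contracts have equal demands and target spends. By symmetry and strict convexity, the optimum in [9] is $\alpha_j=\alpha/m$, where $\alpha$ is the single-contract optimum for the combined demand. Each $\alpha_j$ is non-increasing, so decentralization costs nothing in expectation.

**Theorem 4.** *Let $\alpha$ be regular and $\alpha_j=\alpha/m$ for all $j$. Measure a strategy by $\max_jD_j$, with optimality understood as in Theorem 1.*

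1. *The centralized optimum is $(C_\alpha/m+o(1))\Delta$.*
2. *If $q_-=0$, the decentralized optimum is $(C_{\alpha/m}+o(1))\Delta$. Its limiting ratio to the centralized optimum is at least $m^{2/3}$, with equality for count discrepancy.*
3. *If $q_->0$, so that $\theta=1$, every decentralized strategy has discrepancy $\Omega(\sqrt s)$ in the sense of Proposition 1.*

*Proof.* The error functions of the contracts sum to the error function $E$ of the combined wins relative to $\alpha$. Hence $\max_jD_j\ge D/m$, and Theorem 1 gives the lower bound in part 1.

For the upper bound, bid for $\alpha$ using Theorem 1. Divide $[0,1]$ into $\lceil\sqrt s\rceil$ equal bands. Within each band, deal the wins to the contracts in rounds of $m$, using a fresh uniformly random order for each round. The error function of contract $j$ is

$$
\frac{E(q)}m+\sum_{i:\,W_i=1,\ U_i\le q}\Bigl(\mathbf 1\{i\text{ goes to }j\}-\frac1m\Bigr).
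$$

Condition on all prices and wins, which do not depend on the dealing. The rounds contribute independent centered terms in $[-1,1]$ to the sum. A round contributes zero unless it is incomplete or belongs to the band containing $q$.

W.h.p. every band contains at most $2\sqrt s$ prices, so only $O(\sqrt s)$ rounds contribute. Apply Hoeffding's inequality and a union bound over $j$ and the at most $s+1$ distinct sums. All the sums are $O(s^{1/4}\sqrt L)=o(\Delta)$ w.h.p., which proves part 1.

If $q_-=0$, then $\alpha/m$ is regular and Theorem 3 applies. Moreover,

$$
\Gamma(\alpha/m)=\frac1m\sup_J\frac{\alpha^2(1-\theta\alpha/m)^2}{\kappa}\ge\frac{\Gamma(\alpha)}m,
$$

with equality when $\theta=0$. This proves part 2.

If $q_->0$, then $\alpha_j=1/m$ on $[0,q_-)$. Proposition 1, applied to the effective bids, proves part 3. ∎

## 4 An Example

Let prices be uniform on $[0,1]$, let the total demand be $s/2$, and consider share discrepancy. The target spend $t$ per impression ranges from $1/4$, for the cheapest half of the inventory, to $1/2$, for perfect representativeness.

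Between these extremes, the $L_2$-optimal allocation is $\frac12+z(\frac12-q)$, truncated to $[0,1]$. Integration gives $t=\frac12-\frac z6$ for $z\le1$, and $t=\frac14+\frac1{12z^2}$ for $z\ge1$. In both cases $\Gamma=1/(16z)$. For one contract and $\frac13\le t<\frac12$, the optimal discrepancy is therefore

$$
\frac{1+o(1)}{16}\left(\frac{s\ln^2s}{\frac12-t}\right)^{1/3}.
$$

The constant diverges as the allocation approaches perfect representativeness.

Splitting the demand between two identical contracts gives the following optimal orders. Independent sampling attains the $\sqrt s$ entries.

| Target spend | Centralized | Decentralized |
|---|---|---|
| $1/4<t<1/3$ | $s^{1/3}(\ln s)^{2/3}$ | $\sqrt s$ |
| $1/3\le t<1/2$ | $s^{1/3}(\ln s)^{2/3}$ | $s^{1/3}(\ln s)^{2/3}$ |
| $t=1/2$ | $\sqrt s$ | $\sqrt s$ |

## 5 Conclusion

Monotonicity decides whether bidding can implement an allocation in expectation. The slope decides how accurately it can do so in a single campaign. Regular allocations have a cube-root error with a sharp constant, while a flat share strictly between 0 and 1 forces a square-root error.

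The results are asymptotic and concern the end of the campaign. The lower-order terms in the freezing argument decay slowly, and we do not claim that the constant is accurate at practical campaign sizes. We leave open whether it can be attained without knowing $F$. Our upper bounds also exclude slopes that approach zero inside $J$, as happens for the KL-optimal allocation of [9] under a log-normal landscape.

## References

1. S. Balseiro, H. Lu and V. Mirrokni. Regularized online allocation problems: fairness and beyond. arXiv:2007.00514.
2. D. Bilyk and S. Steinerberger. Regularizing random points by deleting a few. arXiv:2501.13813.
3. S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37, 2012.
4. C. Durot and H. P. Lopuhaä. A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. arXiv:1308.0417.
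5. C. Durot and A.-S. Tocquet. On the distance between the empirical process and its concave majorant in a monotone regression framework. *Annales de l'IHP Probabilités et Statistiques* 39, 2003.
6. R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. arXiv:1608.02895.
7. D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.
8. J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
9. A. Ghosh, P. McAfee, K. Papineni and S. Vassilvitskii. Bidding for representative allocations for display advertising. WINE 2009; arXiv:0910.0880.
10. A. Ghosh, B. I. P. Rubinstein, S. Vassilvitskii and M. Zinkevich. Adaptive bidding for display advertising. WWW 2009.
11. J. Kiefer and J. Wolfowitz. Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34, 1976.
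12. R. P. McAfee, K. Papineni and S. Vassilvitskii. Maximally representative allocations for guaranteed delivery advertising campaigns. *Review of Economic Design* 17, 2013.
13. G. Smirnov and R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932.
14. W. F. Stout. *Almost Sure Convergence*. Academic Press, 1974.

## Appendix

### A Correcting one phase

**Noise estimates.** We use the standard exponential supermartingale argument [7]. For a fixed step function $\varphi$ with $|\varphi|\le1$, put

$$
Y_i=\varphi(U_i)\bigl(W_i-\theta\alpha(U_i)\bigr),\qquad \xi_i=Y_i-\mathbb E[Y_i\mid\text{past}].
$$

The conditional second moment is

$$
\mathbb E[Y_i^2\mid\text{past}]=\int\varphi^2\bigl(g_i(1-2\theta\alpha)+\theta\alpha^2\bigr)
\le\int\varphi^2\min\{1,\;v+|g_i-\alpha|\}.\tag{3}
$$

Let $\psi(\lambda)=(e^\lambda-1-\lambda)/\lambda$. Then $\psi(\lambda)\le\lambda$ for $0<\lambda\le1$, and $\psi(\lambda)\sim\lambda/2$ as $\lambda\to0$.

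Suppose the moment in (3) is at most $V$ throughout a phase, and let $\sigma$ be a stopping time in that phase or at its start. For $\lambda,u>0$, with probability at least $1-e^{-u}$,

$$
\sum_{\sigma<i\le j}\xi_i\le(j-\sigma)V\psi(\lambda)+\frac u\lambda
\quad\text{for all }j\ge\sigma\text{ in the phase}.\tag{4}
$$

Indeed, $e^{\lambda y}\le1+\lambda y+\lambda\psi(\lambda)y^2$ for $|y|\le1$. Hence $\exp\bigl(\lambda\sum_{\sigma<i\le j}(\xi_i-V\psi(\lambda))\bigr)$ is a nonnegative supermartingale starting at 1. By Ville's inequality [8], it ever exceeds $e^u$ with probability at most $e^{-u}$.

Apply (4) with $\varphi=\pm\mathbf 1_I$, $V=|I|$, $u=3L$ and $\lambda=\min\{1,\sqrt{u/(n_kV)}\}$. Take a union bound over phases and over intervals whose endpoints are multiples of $1/s$. W.h.p. each interval between consecutive multiples contains at most $L$ prices, so rounding an endpoint changes the noise by $O(L)$. Thus, for an absolute constant $C$, w.h.p.

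$$
|M_k(I)|\le C\bigl(\sqrt{n_k|I|L}+L\bigr)\quad\text{for all }k\text{ and all intervals }I.\tag{5}
$$

**Three-point tests.** Call the endpoints of the cells in Section 2.2 *grid points*. For a function $N$ on $J$, let $\bar N$ be its linear interpolant on the grid. For grid points $\tau=(x_1<x_2<x_3)$, define

$$
w=x_3-x_1,\qquad \rho=\frac{(x_2-x_1)(x_3-x_2)}w,
$$

$$
T_\tau(N)=\frac{x_3-x_2}{w}N\bigl((x_1,x_2]\bigr)-\frac{x_2-x_1}{w}N\bigl((x_2,x_3]\bigr).
$$

This is the height of $N$ at $x_2$ above its chord. It equals $\int\varphi_\tau\,dN$ for a step function with $|\varphi_\tau|\le1$ and $\int\varphi_\tau^2=\rho$. Also $w\ge4\rho$. From (5),

$$
|T_\tau(M_k)|\le C\bigl(2\sqrt{n_k\rho L}+L\bigr),\qquad
\|M_k-\bar M_k\|_\infty\le C\bigl(\sqrt{n_k\eta L}+L\bigr).\tag{6}
$$

**Lemma 4.** *Let $R$ be continuous and concave on $J$, with slopes in $[0,n\alpha(0)]$. Suppose $-R''\ge\chi$ as measures, for a function $\chi$ with $0\le\chi_0\le\chi\le\chi_1$. Write $\chi_\tau$ for its essential infimum on $(x_1,x_3)$. For any bounded $N$, there is a plan $g$ such that, on $J$,*

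$$
\operatorname{osc}(nG-R+N)\le\gamma+\gamma_++\gamma_-+\chi_1\eta^2+2\|N-\bar N\|_\infty,
$$

*where*

$$
\gamma=\max_\tau\Bigl(T_\tau(N)-\frac{\chi_\tau\rho w}2\Bigr)^+,\qquad
\gamma_\pm=\max_{\text{grid }y}\Bigl(N(q_\pm)-N(y)-\frac{\chi_0(q_\pm-y)^2}2\Bigr).
$$

*Proof.* Let a star denote the least concave majorant on $J$, and put $Y=R-\bar N$. Choose $Q$ with $Q''=-\chi$. Then $R-Q$ is concave, $T_\tau(Q)\ge\chi_\tau\rho w/2$, and $0\le Q-\bar Q\le\chi_1\eta^2/8$.

The function $Z=\bar Q-\bar N$ is piecewise linear on the grid. Its largest gap below $Z^*$ occurs at a grid point, beneath a chord joining two grid points. Hence $Z^*-Z\le\gamma$. The function $R-Q+Z^*+\chi_1\eta^2/8$ is concave and dominates $Y$, so

$$
0\le Y^*-Y\le\gamma+\chi_1\eta^2/8 .
$$

Define $ng$ on $J$ by truncating the derivative of $Y^*$ to $[0,n\alpha(0)]$. This gives a plan. Since $Y^*$ agrees with $Y$ at $q_\pm$, the integral of the absolute change made by truncation is

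$$
\max_y\bigl(Y(y)-Y(q_+)\bigr)+\max_y\bigl(Y(y)-Y(q_-)-n\alpha(0)(y-q_-)\bigr).
$$

The assumptions on $R$ give

$$
R(q_+)-R(y)\ge\tfrac12\chi_0(q_+-y)^2,\qquad
R(y)-R(q_-)\le n\alpha(0)(y-q_-)-\tfrac12\chi_0(y-q_-)^2 .
$$

The two maxima are therefore at most $\gamma_++\chi_0\eta^2/8$ and $\gamma_-+\chi_0\eta^2/8$. Replacing $\bar N$ by $N$ adds at most $2\|N-\bar N\|_\infty$ to the oscillation. ∎

*Proof of Lemma 2.* Apply Lemma 4 with $n=n_k$, $R=n_kA$, $N=M_{k-1}$ and $\chi\equiv\kappa_0n_k$. We have $n_{k-1}\le3n_k$ for $k\ge2$, and $n_0\le n_1/\varepsilon$. By (5), (6) and $w\ge4\rho$, each of $\gamma,\gamma_+,\gamma_-$ is at most

$$
\max_{x\ge0}\Bigl(C''\sqrt{n_kxL}-\tfrac12\kappa_0n_kx^2\Bigr)+CL=O(\Delta_k+L).
$$

The remaining terms satisfy the same bound, because $\eta\le n_k^{-1/3}$. ∎

### B Proof of the sharp constant

We prove Lemma 3, with $\varepsilon$ fixed.

**Few bids are frozen.** Apply (4) to one cell, with $V=\eta$, $\lambda=s^{-1/3}L^{1/12}$ and $u=L^{1/6}$. The cell raises an alarm with probability at most $2e^{-L^{1/6}}$. The expected fraction of $\mu$ that is frozen is therefore at most

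$$
2(2\sqrt L+1)e^{-L^{1/6}}=o(1/L).
$$

By Markov's inequality, w.h.p. freezing is never abandoned. Whether or not it is abandoned, the bid measure $\mu_i$ of each auction in phase 0 satisfies

$$
\mu_i\le\frac{\mu}{1-1/L},\qquad |g_i-\alpha|\le\frac1L.\tag{7}
$$

**The unused bids supply curvature.** Put $R=(n_0+n_1)A-\sum_{i\le n_0}G_i$, so that

$$
\Phi_1(g)=\operatorname{osc}(n_1G-R+M_0).
$$

On $J$, the slope of $R$ at $q$ is $\nu([q,q_+])$, where $\nu=(n_0+n_1)\mu-\sum_{i\le n_0}\mu_i$ has total mass $n_1\alpha(0)$.

Let $\sigma(q)$ be the time at which $q$ is frozen, or $n_0$ if it never is. Suppose freezing is not abandoned. Then only the first $\sigma(q)$ auctions place bid mass at $q$. For large $s$, (7) gives

$$
d\nu\ge\bigl(n_0-\sigma(q)+n_1/2\bigr)\,d\mu .
$$

In particular $\nu\ge0$, so $R$ is concave with slopes in $[0,n_1\alpha(0)]$.

Put $\tilde\kappa=\min\{\kappa,1/\Gamma\}$. Then $\tilde\kappa\ge\kappa_0$, and $v^2/\tilde\kappa\le\Gamma$ because $v\le1$. Lemma 4 applies with $n=n_1$, $N=M_0$ and

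$$
\chi(q)=\bigl(n_0-\sigma(q)+n_1/2\bigr)\tilde\kappa(q),\qquad
\chi_0=\kappa_0n_1/2,\qquad \chi_1=s/\Gamma .
$$

By (6), its last two terms are $O(s^{1/3}\sqrt L)=o(\Delta)$. It remains to bound $\gamma_\pm$ and $\gamma$.

**Endpoints.** By (3), the noise on $j$ consecutive cells has variance at most $js^{2/3}$. Chebyshev's inequality gives, with $c=\kappa_0\varepsilon/16$,

$$
\Pr\bigl(\gamma_\pm>s^{1/3}\sqrt L\bigr)\le\sum_{j\ge1}\frac{j}{(\sqrt L+cj^2)^2}\longrightarrow0 .
$$

**Wide triples.** If $w>\eta\sqrt L$, then (6) and maximization over $\rho$ give

$$
T_\tau(M_0)-\frac{\chi_0\rho w}2\le\frac{2C^2sL}{\chi_0w}+CL=O(s^{1/3}\sqrt L).
$$

**Narrow triples.** There are $O(s^{1/3}L)$ triples spanning at most $\sqrt L$ cells. For such a triple, let $\sigma_\tau$ be the first alarm time among its cells, or $n_0$ if there is none. Let $v_\tau=\sup v$ and $\tilde\kappa_\tau=\inf\tilde\kappa$ on $(x_1,x_3)$.

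Up to time $\sigma_\tau$, the noise on each of its cells is at most $2s^{1/3}L^{1/12}+2$ in absolute value. Those auctions therefore contribute $O(s^{1/3}L^{7/12})=o(\Delta)$ to $T_\tau(M_0)$. An alarm in one of its cells freezes all of them, so

$$
\chi_\tau\ge(n_0-\sigma_\tau)\tilde\kappa_\tau .
$$

For the later auctions, apply (4) with $\varphi=\varphi_\tau$, the stopping time $\sigma_\tau$, and

$$
V=\rho\,(v_\tau+1/L),\qquad u=\frac L3+\sqrt L,\qquad \lambda=\Bigl(\frac{16L}{3\Gamma s}\Bigr)^{1/3}.
$$

This value of $V$ is valid by (3) and (7). The total failure probability over narrow triples is $O(Le^{-\sqrt L})=o(1)$. Using $w\ge4\rho$, we obtain, simultaneously for all of them,

$$
\begin{aligned}
T_\tau(M_0)-\frac{\chi_\tau\rho w}2
&\le o(\Delta)+\frac u\lambda+(n_0-\sigma_\tau)\Bigl(\psi(\lambda)(v_\tau+1/L)\rho-2\tilde\kappa_\tau\rho^2\Bigr)\\
&\le o(\Delta)+\frac u\lambda+\frac{s\,\psi(\lambda)^2(v_\tau+1/L)^2}{8\tilde\kappa_\tau}.
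\end{aligned}
$$

The widths of narrow triples tend to zero, $v$ is uniformly continuous, and $\tilde\kappa\ge\kappa_0$. Hence $(v_\tau+1/L)^2/\tilde\kappa_\tau\le\Gamma+o(1)$ uniformly. The last bound is thus at most

$$
\frac L{3\lambda}+\frac{s\lambda^2\Gamma}{32}+o(\Delta)=\frac L{2\lambda}+o(\Delta)=(C_\alpha+o(1))\Delta .
$$

Lemma 4 now gives $e_1\le(C_\alpha+o(1))\Delta$ w.h.p. ∎

### C Re-solving with an estimated landscape

We prove Theorem 2, working in quantiles. As before, $e_k$ is the value of $\Phi_k$ at the chosen plan. Put $e_0=0$, since $E_0=M_0$.

The proof of (5), applied with $\theta=0$ and $W_i\equiv1$, shows that w.h.p.

$$
\bigl|\hat F(I)-|I|\bigr|\le C\bigl(\sqrt{|I|L/s}+L/s\bigr)\quad\text{for all intervals }I.
$$

Here $C$ is absolute, because $n_0\ge s/2$ for large $s$. Assume this event, (5), and the conclusion of Lemma 2.

Consider a phase $k\ge1$ with $n_k\ge L$. Partition $[0,1]$ into intervals of length $\ell=1/\lceil(n_k/L)^{1/3}\rceil$. On every subinterval of one of them, the error of $\hat F$ is at most $\delta=2C\sqrt{\ell L/s}$.

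For any plan $g$, put $\zeta=n_k(g-\alpha)$ and $H=n_k(G-A)$. The total variation of $\zeta$ is at most $2n_k$. On a partition interval $I$, we have $|\zeta|\le|H(I)|/\ell+\operatorname{TV}_I\zeta$. Integration by parts gives, for every interval $I'\subseteq I$,

$$
\Bigl|\int_{I'}\zeta\,d\hat F-\int_{I'}\zeta\,dq\Bigr|\le\delta\Bigl(\frac{|H(I)|}{\ell}+2\operatorname{TV}_I\zeta\Bigr).
$$

Summing over the partition,

$$
|\hat\Phi_k(g)-\Phi_k(g)|\le\frac{\delta}{\ell^2}\max_I|H(I)|+4\delta n_k .
$$

Now $\delta n_k=O(\Delta_k)$ and $\delta/\ell^2\le x_k:=6C\sqrt{n_k/s}$. Also, by (5),

$$
|H(I)|\le\Phi_k(g)+|E_{k-1}(I)|\le\Phi_k(g)+e_{k-1}+O(\Delta_k+L).
$$

Consequently, uniformly over plans,

$$
|\hat\Phi_k(g)-\Phi_k(g)|\le x_k\bigl(\Phi_k(g)+e_{k-1}\bigr)+O(\Delta_k+L).\tag{8}
$$

This also holds when $n_k<L$, since the left side is always at most $2n_k$.

Choose the absolute constant $\varepsilon$ small enough that $x_k\le1/2$ for all $k\ge1$. By Lemma 2, some plan has $\Phi_k(g)\le e_{k-1}+O(\Delta_k+L)$. Applying (8) to that plan and to the minimizer of $\hat\Phi_k$ gives

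$$
e_k\le\frac{1+3x_k}{1-x_k}\,e_{k-1}+O(\Delta_k+L)\le(1+8x_k)\,e_{k-1}+O(\Delta_k+L).
$$

The phase lengths decrease geometrically, so $\sum_kx_k=O(1)$ and $\sum_k(\Delta_k+L)=O(\Delta)$. Thus every $e_k$ is $O(\Delta)$. The last auction adds at most 2, and so $D=O(\Delta)$. ∎
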